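# The Hole in the Noise: Exact Flow Matching Does Not Map Constant Backgrounds to Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Testing the latent of a flow matching model for Gaussianity is an effective way to detect out-of-distribution (OOD) data, but it also flags in-distribution images with constant backgrounds. This failure has been attributed to the network. In this paper, we show that the exact flow has it too, and we determine the latent that it produces. Suppose that each image lies in one of a family of affine subspaces and is slightly perturbed within it. For every bounded data distribution, the latent is white noise projected onto that subspace, with mean squared error at most the entropy of the subspace label times a doubly logarithmic factor. Under a density assumption, the same holds for unperturbed images with saturated backgrounds, and the dependence on the entropy is optimal up to this factor. When a background with a simple outline covers a fraction $f$ of the $D$ pixels, the Anderson–Darling statistic is asymptotically $(2\ln 2-1)f^2D$, whatever the foreground contains.

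## 1 Introduction

The likelihoods of generative models depend strongly on the complexity of the input, which makes them poor OOD scores [3, 4]. Bomatter, Geary and Gouk [1] therefore proposed Signal in the Noise (SITN). This method maps an image to noise with a flow matching model and tests whether the result looks white and Gaussian. It combines the Anderson–Darling (AD) statistic of the latent's entries with the coefficient of variation (CV) of its power spectrum.

They also report a failure. Large constant backgrounds remain visible in the latent and trigger the AD test, even for in-distribution (ID) images. They suggest that the UNet is the likely cause. This raises a question: **what would a perfectly trained model do with such an image?**

The usual argument that ID latents are Gaussian does not apply here. Images with a constant patch lie in a proper subspace, and no diffeomorphism maps a Gaussian to a distribution that gives such a subspace positive mass. Counting dimensions does not settle the question either, because the image of the subspace could wind through typical noise. The answer is easy if all the data lie in one subspace. In a real dataset, however, the background varies between images and is correlated with the foreground, and the exact vector field couples all pixels.

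We show that the exact latent is nevertheless approximately Gaussian noise with the background cut out. Our contributions are as follows:

- We prove that a sample from a union of affine subspaces is encoded as projected white noise, up to an error controlled by the entropy of the subspace label (Theorems 4.1 and 4.2). No independence, log-concavity or separation of the subspaces is assumed.
- We derive the limits of both SITN statistics. The AD statistic measures the area of the background, while the CV statistic keeps its null value (Theorem 4.3).
- We show that neither the entropy term nor the assumption on the foreground can be removed (Proposition 4.4).

## 2 Related Work

**Non-Gaussian Latents.** Staniszewski et al. [5] found that inverted latents have reduced variance in plain image regions, and attributed this to approximation errors in the first inversion steps. Min et al. [6] linked non-Gaussian latents to the singularity of the score near low-dimensional data. Both works propose adding noise before inversion. Bourriez et al. [7] studied a related loss of high frequencies and its dependence on the prediction target. Cont [8] showed that even the exact flow collapses normal directions as it approaches a lower-dimensional target. These works do not determine the exact latent for data that mix flat and non-flat images.

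**Stability of Flow Maps.** The exact noise-to-data map is the heat flow map of Kim and Milman [9]. Chewi et al. proved that it is stable in relative Fisher information [10] and, following Otto and Villani [12], in relative entropy [11]. They assume an upper Hessian bound along the heat flow of one of the measures. Our comparison inequality concerns the opposite direction and needs no such bound. It also controls the map on a subspace of measure zero, which is where flat images lie and which an $L^2$ estimate under a smoothed law does not see.

**Tools.** We use the Gaussian observation process of stochastic localisation [13] and the notion of an approximate subgradient [15]. When the subspace is all of $\mathbb R^D$, Lemma A.2(a) follows from Verdú's formula for mismatched estimation [14].

## 3 Methods

### 3.1 The Exact Encoder

Let $P$ be the ID distribution on $\mathbb R^D$, with support of diameter at most $R>0$. Throughout, $\xi\sim\mathcal N(0,I)$ is independent of the data, $P_r=P*\mathcal N(0,r^2I)$, and entropies are in nats.

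We use the path of Lipman et al. [2] with terminal noise level $\sigma>0$,
$$X_t=s_t\xi+tX,\qquad s_t=1-(1-\sigma)t,\qquad X\sim P .$$
The path in [1] is the case $\sigma=0$. There the flow need not be invertible, so we treat this case as a limit.

Write $m^P_\lambda(w)=\mathbb E[X\mid \lambda X+\xi=w]$. In the variables $\lambda=t/s_t$ and $w=x/s_t$, the ODE with the exact velocity $\mathbb E[\dot X_t\mid X_t=x]$ becomes
$$\frac{dw}{d\lambda}=m^P_\lambda(w),\qquad 0\le\lambda\le 1/\sigma. \tag{1}$$
The **exact encoder** $Z^P_\sigma(x)$ is the value at $\lambda=0$ of the solution with $w_{1/\sigma}=x/\sigma$.

We use three standard properties.

1. The field in (1) is bounded and Lipschitz, and its flow carries the laws of $\lambda X+\xi$ into one another [2]. In particular, $Z^P_\sigma$ maps $P_\sigma$ to $\mathcal N(0,I)$.
2. The Jacobian of $m^P_\lambda$ is $\lambda$ times a covariance matrix. Trajectories therefore do not move apart as $\lambda$ decreases, and $Z^P_\sigma$ is $1/\sigma$-Lipschitz.
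3. Translating $P$ and $x$ by the same vector leaves $Z^P_\sigma(x)$ unchanged.

### 3.2 Images with Flat Structure

We model flat structure by a discrete random label $K$ and affine subspaces $A_k$ such that $X\in A_K$ almost surely. Let $\Pi_k$ be the orthogonal projection onto the directions of $A_k$. Images without flat structure have $A_k=\mathbb R^D$.

For a white background, $K$ is the set $B$ of background pixels and $\Pi_K z=\mathbf 1_{B^c}z$ sets these pixels to zero. For a background of arbitrary colour, $\Pi_K$ replaces them by their mean in each channel. The model also covers greyscale images in a colour dataset and images that are sparse in a fixed basis.

### 3.3 Comparing Two Encoders on a Subspace

If a distribution $Q$ is supported on a single affine subspace, its encoder maps that subspace into the parallel linear subspace. We compare the encoder of $P$ with such an encoder. Define
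$$N(s)=\max\{1,\ln(R/s)\},\qquad \Gamma(s)=2+\sqrt{\ln N(s)} .$$

**Theorem 3.1.** *Let $Q$ be supported on an affine subspace with projection $\Pi$, and suppose that $\mathcal K=\mathrm{KL}(Q\|P)<\infty$. Let $X\sim Q$ and $\tilde X=X+\sigma\Pi\xi$. Then, for all $0<\sigma\le s$,*
$$\Big(\mathbb E\,|Z^P_\sigma(\tilde X)-Z^Q_\sigma(\tilde X)|^2\Big)^{1/2}\le\Gamma(s)\sqrt{\mathcal K}+\Big(2\int_\sigma^s\big[\mathcal K-\mathrm{KL}(Q_r\|P_r)\big]\frac{dr}{r}\Big)^{1/2}.$$

The proof is given in Appendix A. The field $m^P_\lambda$ is the gradient of a convex function, and we show that $m^Q_\lambda$ is close to an approximate subgradient of that function. The cost is the information gained by looking ahead to a smaller noise level. These costs telescope across noise levels, so that only a double logarithm remains.

## 4 Results

### 4.1 The Shape of the Latent

We allow the test distribution $Q$ to differ from $P$. The ID case is $Q=P$.

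**Theorem 4.1.** *Let $X\sim Q$ satisfy $X\in A_K$ almost surely, and let $\tilde X=X+\sigma\Pi_K\xi$. There is a vector $G\sim\mathcal N(0,I)$, independent of $K$, such that*
$$\mathbb E\,|Z^P_\sigma(\tilde X)-\Pi_KG|^2\le\Gamma(\sigma)^2\,\big(H(K)+\mathrm{KL}(Q\|P)\big).$$

The input $\tilde X$ has a slightly noisy foreground and a background that is still flat. The dimension enters $\Gamma$ only through $R$. For example, $\Gamma(\sigma)^2\approx13$ for images in $[0,1]^{3072}$ and $\sigma=10^{-4}$.

Suppose that the outline of the background consists of a bounded number of lattice curves with total length $O(\sqrt D)$. Encoding their starting points and turns gives $H(B)=O(\sqrt D)$. For ID images in $[0,1]^D$ and polynomially small $\sigma$, the latent then has expected energy $O(\sqrt D\ln\ln D)$ on the background. Gaussian noise would have energy $|B|$ there, which can be of order $D$.

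The proof is in Appendix B, together with a version for nearly flat backgrounds.

### 4.2 Unperturbed Images in the Zero-Noise Limit

When the foreground has a density, no perturbation is needed and we can let $\sigma\to0$.

**Theorem 4.2.** *Let $X\sim P$ take values in $[0,1]^D$, and let $B=\{i:X_i=1\}$. Assume that*

1. *conditionally on $B$, the remaining pixels have a joint density;*
2. *for some $\beta\ge1$, we have $\Pr(1-t\le X_i<1)\le\beta t$ for all $i$ and all $t>0$.*

*Then $X$ can be coupled with vectors $G_\sigma\sim\mathcal N(0,I)$, each independent of $B$, so that*
$$\limsup_{\sigma\to0}\ \mathbb E\,|Z^P_\sigma(X)-\mathbf 1_{B^c}G_\sigma|^2\le 28\,H(B)\ln\ln(16\beta D)+4 .$$

### 4.3 Consequences for SITN

Let $\Phi$ be the standard normal CDF, and let $\mathcal F$ be the unitary Fourier transform on a pixel grid with at most three axes. The statistics of [1] are
$$S_{\rm AD}=-D-\sum_{i=1}^D\frac{2i-1}{D}\Big[\ln\Phi(Z_{(i)})+\ln\big(1-\Phi(Z_{(D+1-i)})\big)\Big],\qquad S_{\rm CV}^2=\frac{D\,\|\mathcal FZ\|_4^4}{|Z|^4}-1 .$$
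With exact calibration, SITN computes $T=\max\{F_{\rm AD}(S_{\rm AD}),F_{\rm CV}(S_{\rm CV})\}$ and flags a sample at level $\alpha$ if $F_T(T)\ge1-\alpha$. Here each $F$ is the corresponding CDF on ID data.

**Theorem 4.3.** *For each $D$, let $B$ be a random set of pixels, let $G\sim\mathcal N(0,I)$ be independent of $B$, and let $Z$ be a random vector. Put $f=|B|/D$ and $\varepsilon_D=\mathbb E|Z-\mathbf 1_{B^c}G|^2$, and suppose that $\varepsilon_D=o(D)$ as $D\to\infty$.*

*(a) In probability,*
$$\frac{S_{\rm AD}}{D}-(2\ln2-1)f^2\to0,\qquad \frac{|Z|^2}{D}-(1-f)\to0 .$$

*(b) If $\varepsilon_D=o(\sqrt D)$ and $f$ is bounded away from $1$, then $S_{\rm CV}\to1$ in probability.*

*(c) Let $Z$ be the latent of an ID image, and suppose that both statistics have continuous laws. Suppose that $\Pr(f\ge f_0)=q$ and $\Pr(f=0)=1-q$ for fixed $f_0>0$ and $0<q<\alpha/2$. Then, conditionally on $f\ge f_0$, SITN flags the image with probability tending to one.*

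The proof is in Appendix C. Theorems 4.1 and 4.2 supply the hypothesis on $\varepsilon_D$. The stronger hypothesis in (b) holds, for example, for polygonal backgrounds with a bounded number of vertices on the grid, where $H(B)=O(\ln D)$.

The theorem reproduces the pattern seen in [1], where flat backgrounds are flagged by AD rather than CV. It also exhibits a complexity bias of the exact model. By Theorem 4.1, part (a) applies equally to any OOD distribution with $\Gamma(\sigma)^2\,\mathrm{KL}(Q\|P)=o(D)$. With probability tending to one, an ID image with a large flat background thus has a higher AD score than such an OOD image without one.

### 4.4 Necessity of the Assumptions

**Proposition 4.4.**

*(a) For every $n\le D$, there is a distribution satisfying the assumptions of Theorem 4.2, with $\beta=1$ and $H(B)=n\ln2$, such that*
$$\lim_{\sigma\to0}\mathbb E\,|\mathbf 1_BZ^P_\sigma(X)|^2\ge0.32\,H(B).$$

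*(b) For every $D\ge2$, there is a finitely supported $P$ with mass $1/2$ on the hyperplane $\{x_D=0\}$ and mass $1/2$ on one other point, such that*
$$\big(Z^P_\sigma(x)\big)_D^2\ge (D-1)/800$$
*for every $\sigma\le2$ and every support point $x$ in the hyperplane.*

The proof is in Appendix D. Part (a) shows that Theorem 4.2 is optimal up to the double logarithm. In part (b) the label has entropy only $\ln 2$, so the conclusion can fail completely if the foreground is neither perturbed nor continuously distributed.

## 5 Discussion and Conclusions

The visibility of constant backgrounds in the latent is a property of exact flow matching. The architecture may contribute to the effect reported in [1], but a model without estimation error shows it as well.

The remedy of [5, 6] does remove it. If noise of size $\sigma$ is added to every pixel, the ID latent is exactly Gaussian. Theorem 4.1 shows that this noise must reach the background, because the flow moves very little randomness there from the foreground.

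Our results concern the exact field with the terminal regularisation of [2]. They do not model training error or a particular ODE solver, and at CIFAR-10 resolution the constants are informative only for simple masks. We have not determined whether the doubly logarithmic factor is necessary.

## A Proof of Theorem 3.1

After a translation, $Q$ is supported on a linear subspace $V$. For $t\ge0$ and $\theta\in\mathbb R^D$, define
$$\Psi^P(t,\theta)=\ln\int e^{\theta\cdot y-t|y|^2/2}P(dy),\qquad P_{t,\theta}(dy)=e^{\theta\cdot y-t|y|^2/2-\Psi^P(t,\theta)}P(dy).$$
The function $\Psi^P$ is convex in $\theta$, and its gradient $\mu^P(t,\theta)$ is the mean of $P_{t,\theta}$. Thus $m^P_\lambda(w)=\mu^P(\lambda^2,\lambda w)$. We use the same notation for $Q$.

Let $\theta_t=tX+W_t$, where $X\sim Q$ and $W$ is an independent standard Brownian motion **in $V$**. By Bayes' rule, the law of $X$ given $(\theta_r)_{r\le t}$ is $Q_{t,\theta_t}$. For $u\in\mathbb R^D$, put
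$$L^u_t=\Psi^Q(t,\theta_t)-\Psi^P(t,\theta_t+u).$$
The proof uses three lemmas about these processes.

**Lemma A.1.** *For all $u$ and $t\le t'$,*
$$\mathbb E[L^u_{t'}-L^u_t\mid\theta_t]\ge\frac12\,\mathbb E\Big[\int_t^{t'}|\mu^Q(r,\theta_r)-\mu^P(r,\theta_r+u)|^2dr\ \Big|\ \theta_t\Big].$$

*Proof.* Let $\Delta_V$ be the Laplacian along $V$. Differentiation and Jensen's inequality give
$$\big(\partial_t+\tfrac12\Delta_V\big)\Psi^P=-\tfrac12|\Pi\mu^P|^2-\tfrac12\int|y-\Pi y|^2P_{t,\theta}(dy)\le-\tfrac12|\mu^P|^2 .$$
For $Q$ this is an equality, since $Q(V)=1$. By Itô's formula, $L^u$ is the sum of the martingale $\int(\mu^Q-\mu^P)\cdot dW$ and a process whose derivative is at least
$$(\mu^Q-\mu^P)\cdot X-\tfrac12|\mu^Q|^2+\tfrac12|\mu^P|^2 .$$
Here $\mu^Q$ is evaluated at $(r,\theta_r)$ and $\mu^P$ at $(r,\theta_r+u)$. All integrands are bounded. Conditioning on the path of $\theta$ up to time $r$ replaces $X$ by $\mu^Q$, which turns the last expression into $\frac12|\mu^Q-\mu^P|^2$. ∎

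Define
$$\kappa(\lambda)=\mathbb EL^0_{\lambda^2},\qquad d(\lambda)^2=\mathbb E\,\big|(\mu^Q-\mu^P)(\lambda^2,\theta_{\lambda^2})\big|^2 .$$

**Lemma A.2.**

*(a) We have $\kappa(0)=0$ and $\kappa(\lambda')-\kappa(\lambda)\ge\int_\lambda^{\lambda'}v\,d(v)^2dv$ for $\lambda\le\lambda'$.*

*(b) With $t=\lambda^2$, we have $\mathbb E\,\mathrm{KL}(Q_{t,\theta_t}\|P_{t,\theta_t})=\mathcal K-\kappa(\lambda)$. Consequently, $\kappa\le\mathcal K$ and $d\le R\sqrt{\mathcal K/2}$.*

*(c) We have $\kappa(1/r)\ge\mathrm{KL}(Q_r\|P_r)$ for $r>0$.*

*Proof.* Part (a) is Lemma A.1 with $u=0$.

For (b), note that $dQ_{t,\theta_t}/dP_{t,\theta_t}=e^{-L^0_t}\,dQ/dP$ and $\mathbb EQ_{t,\theta_t}=Q$. This gives the identity. The means of the two posteriors differ by at most $R$ times their total variation distance, so Pinsker's inequality gives the bound on $d$.

For (c), put $\lambda=1/r$. Then
$$\mathrm{KL}(Q_r\|P_r)=\mathbb E\,(\Psi^Q-\Psi^P)(\lambda^2,\lambda^2X+\lambda\xi),$$
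and $\kappa(\lambda)$ is the same expression with $\Pi\xi$ in place of $\xi$. The term $\Psi^Q$ does not depend on $(I-\Pi)\xi$. By convexity, averaging over this independent centred vector can only increase $\Psi^P$. ∎

**Lemma A.3.** *Fix $t=\lambda^2>0$. For almost every value $\theta$ of $\theta_t$ and all $u\in\mathbb R^D$,*
$$\Psi^P(t,\theta+u)-\Psi^P(t,\theta)\ge u\cdot\big(\mu^Q(t,\theta)-\rho(\theta)\big)-e(\theta), \tag{2}$$
*where the functions $e$ and $\rho$ can be chosen in either of the following ways:*

*(i) for any given $\lambda'\ge\lambda$, with $\mathbb Ee(\theta_t)=\kappa(\lambda')-\kappa(\lambda)$ and $\mathbb E|\rho(\theta_t)|^2\le d(\lambda')^2$;*

*(ii) with $\mathbb Ee(\theta_t)=\mathcal K-\kappa(\lambda)$ and $\rho=0$.*

*Proof.* For (i), put $t'=\lambda'^2$ and
$$e=\mathbb E[L^0_{t'}-L^0_t\mid\theta_t],\qquad\rho=\mathbb E[(\mu^Q-\mu^P)(t',\theta_{t'})\mid\theta_t].$$
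The left side of (2) equals $L^0_t-L^u_t$. By Lemma A.1 and then convexity of $\Psi^P(t',\cdot)$,
$$L^0_t-L^u_t\ge\mathbb E[L^0_{t'}-L^u_{t'}\mid\theta_t]-e\ge u\cdot\mathbb E[\mu^P(t',\theta_{t'})\mid\theta_t]-e .$$
Since $\mathbb E[\mu^Q(t',\theta_{t'})\mid\theta_t]=\mu^Q(t,\theta_t)$, this is (2). Almost surely it holds for all rational $u$, and hence for all $u$ by continuity. Jensen's inequality gives the bound on $\rho$.

For (ii), the left side of (2) equals $\ln\int e^{u\cdot y}P_{t,\theta}(dy)$. By the Gibbs variational principle, this is at least $u\cdot\mu^Q(t,\theta)-\mathrm{KL}(Q_{t,\theta}\|P_{t,\theta})$. Now apply Lemma A.2(b). ∎

*Proof of Theorem 3.1.* Let $w^P$ and $w^Q$ solve (1) for $P$ and $Q$, both with value $\tilde X/\sigma$ at $\lambda=1/\sigma$. Put
$$\delta_\lambda=w^P_\lambda-w^Q_\lambda,\qquad y(\lambda)=\mathbb E|\delta_\lambda|^2 .$$
Then $y(1/\sigma)=0$, and we must bound $y(0)$. Since $|\delta'_\lambda|\le R$, we may differentiate under the expectation.

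The $Q$-flow preserves $V$, and its restriction is the flow of $Q$ regarded as a distribution on $V$. Hence $w^Q_\lambda$ has the law of $\lambda X+\Pi\xi$, and $\theta=\lambda w^Q_\lambda$ has the law of $\theta_t$ for $t=\lambda^2$.

Take $u=\lambda\delta_\lambda$. Then $\delta'_\lambda=\mu^P(t,\theta+u)-\mu^Q(t,\theta)$. By convexity, $u\cdot\mu^P(t,\theta+u)$ is at least the left side of (2). It follows that $u\cdot\delta'_\lambda\ge-u\cdot\rho-e$. Taking expectations gives
$$-y'\le2a+2b\sqrt y,\qquad a=\frac{\mathbb Ee}{\lambda}, \tag{3}$$
where $b=d(\lambda')$ for choice (i) and $b=0$ for choice (ii).

On any interval $[\lambda_1,\lambda_2]$, this implies
$$\sqrt{y(\lambda_1)}\le\sqrt{y(\lambda_2)}+\Big(2\int_{\lambda_1}^{\lambda_2}a\Big)^{1/2}+\int_{\lambda_1}^{\lambda_2}b. \tag{4}$$
Indeed, for $\eta>0$, the function $F(\lambda)=\eta+y(\lambda_2)+2\int_{\lambda_1}^{\lambda_2}a+2\int_\lambda^{\lambda_2}b\sqrt y$ dominates $y$, so that $-(\sqrt F)'\le b$. Integrate and let $\eta\to0$.

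Put $\lambda_0=\min\{1/R,1/s\}$, $N=N(s)$ and $M=\sqrt N$. We apply (4) on three intervals.

*The interval $[1/s,1/\sigma]$.* Use choice (ii). By Lemma A.2(c) and the substitution $r=1/\lambda$, the contribution is at most the last term in the theorem.

*The interval $[\lambda_0,1/s]$.* Use choice (i) with $\lambda'=M\lambda$. The first integral telescopes:
$$\int_{\lambda_0}^{1/s}\frac{\kappa(M\lambda)-\kappa(\lambda)}{\lambda}d\lambda=\int_{1/s}^{M/s}\frac{\kappa(\lambda)}{\lambda}d\lambda-\int_{\lambda_0}^{M\lambda_0}\frac{\kappa(\lambda)}{\lambda}d\lambda\le\mathcal K\ln M .$$
For the second, Cauchy–Schwarz and Lemma A.2 give
$$\int_{\lambda_0}^{1/s}d(M\lambda)\,d\lambda\le\Big(\int_{\lambda_0}^{1/s}\lambda\,d(M\lambda)^2d\lambda\Big)^{1/2}\Big(\int_{\lambda_0}^{1/s}\frac{d\lambda}\lambda\Big)^{1/2}\le\frac{\sqrt{\mathcal K}}{M}\sqrt N=\sqrt{\mathcal K}.$$
The contribution is at most $(\sqrt{\ln N}+1)\sqrt{\mathcal K}$.

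*The interval $[0,\lambda_0]$.* Use choice (i) with $\lambda'=\lambda$. Then $a=0$, and Lemma A.2(b) gives $\int b\le\sqrt{\mathcal K/2}$.

Adding the three contributions proves the theorem. ∎

## B Proofs for the Shape of the Latent

### B.1 Proof of Theorem 4.1

We may assume that the right side is finite. Let $p_k=\Pr(K=k)$, and let $Q^k$ be the law of $X$ given $K=k$. Define
$$G=Z^{Q^K}_\sigma(\tilde X)+(I-\Pi_K)\xi .$$
Given $K=k$, the first term has law $\mathcal N(0,\Pi_k)$. It is a function of $(X,\Pi_k\xi)$ and so is independent of the second term. Hence $G$ is standard Gaussian and independent of $K$, and $\Pi_KG=Z^{Q^K}_\sigma(\tilde X)$.

Apply Theorem 3.1 to each $Q^k$ with $s=\sigma$, square, and average. The result follows from
$$\sum_kp_k\,\mathrm{KL}(Q^k\|P)=I(K;X)+\mathrm{KL}(Q\|P)\le H(K)+\mathrm{KL}(Q\|P).\qquad∎$$

### B.2 Proof of Theorem 4.2

Take $K=B$, $Q=P$ and $R=\sqrt D$, and construct $G=G_\sigma$ as above. We first bound the error for $\tilde X$, uniformly for small $\sigma$. Since $B$ is a function of $X$,
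$$\sum_kp_k\big[\mathrm{KL}(Q^k\|P)-\mathrm{KL}(Q^k_r\|P_r)\big]=H(B)-I(B;X+r\xi)=H(B\mid X+r\xi).$$
Theorem 3.1 and Minkowski's inequality therefore give, for $\sigma\le s$,
$$\Big(\mathbb E|Z^P_\sigma(\tilde X)-\mathbf 1_{B^c}G|^2\Big)^{1/2}\le\Gamma(s)\sqrt{H(B)}+\Big(2\int_0^sH(B\mid X+r\xi)\frac{dr}r\Big)^{1/2}. \tag{5}$$

For $r\le1$, guess that $i\in B$ when $X_i+r\xi_i>1-\sqrt r/2$. An error requires $1-\sqrt r\le X_i<1$ or $|\xi_i|\ge1/(2\sqrt r)$, so its probability is at most $(\beta+4)\sqrt r$. An event of probability $p$ has entropy at most $2\sqrt p$. Summing over the pixels,
$$H(B\mid X+r\xi)\le2D\sqrt{\beta+4}\;r^{1/4}.$$
For $s=(8D)^{-4}(\beta+4)^{-2}$, the integral in (5) is thus at most $1$. Moreover, $R/s\le(16\beta D)^5$ and $\ln\ln(16\beta D)\ge1$, so
$$\Gamma(s)^2\le8+2\ln N(s)\le14\ln\ln(16\beta D).$$
The square of the right side of (5) is therefore at most $28H(B)\ln\ln(16\beta D)+4$.

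It remains to remove the perturbation. Gaussian smoothing converges in $L^1$, so assumption 1 implies that the law of $(B,\tilde X)$ tends to that of $(B,X)$ in total variation. Enlarging the probability space, we can find $X'$ such that $(B,X')$ has the law of $(B,X)$ and $\Pr(X'\ne\tilde X)\to0$.

For an independent standard Gaussian $\xi'$, the Lipschitz property gives
$$|Z^P_\sigma(X')|\le|Z^P_\sigma(X'+\sigma\xi')|+|\xi'| .$$
Both vectors on the right are standard Gaussian. Hence $Z^P_\sigma(X')-\mathbf 1_{B^c}G$ has fourth moments bounded uniformly in $\sigma$. By Cauchy–Schwarz, the event $X'\neq\tilde X$ contributes $o(1)$ to its second moment. The pair $(X',G)$ is the required coupling. ∎

### B.3 Nearly Flat Backgrounds

Suppose that $X\sim P$ satisfies only $\operatorname{dist}(X,A_K)\le\eta$, where $\eta\le\min\{R,\sigma/\sqrt{N(\sigma)}\}$. Then there is a standard Gaussian $G$, independent of $K$, with
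$$\Big(\mathbb E|Z^P_\sigma(X+\sigma\Pi_K\xi)-\Pi_KG|^2\Big)^{1/2}\le\Gamma(\sigma)\sqrt{H(K)+1/2}+3 .$$

To see this, let $Q^k$ be the conditional law of the projection of $X$ onto $A_k$, and translate $A_k$ to a linear subspace $V$. For $\theta\in V$,
$$\Psi^P(t,\theta)\ge\ln p_k+\Psi^{Q^k}(t,\theta)-t\eta^2/2 .$$
Hence $\kappa(\lambda)\le\ln(1/p_k)+1/2$ for $\lambda\le\sqrt{N(\sigma)}/\sigma$.

Lemmas A.1, A.2(a) and A.3(i) do not use absolute continuity. The proof of Theorem 3.1 with $s=\sigma$ therefore applies on $[\lambda_0,1/\sigma]$, with this bound in place of $\mathcal K$. The interval $[0,\lambda_0]$ contributes at most $2$, since $d\le R+\eta$. Replacing the projection of $X$ by $X$ changes the latent by at most $\eta/\sigma\le1$. Averaging over $k$ as in Section B.1 gives the claim.

## C Proof of Theorem 4.3

*Part (a).* For a distribution $\nu$ on $\mathbb R$ with finite second moment and quantile function $g_\nu$, define
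$$\mathcal A(\nu)=-1-2\int_0^1\big[u\ln\Phi(g_\nu(u))+(1-u)\ln\Phi(-g_\nu(u))\big]du .$$
If $\nu_Z$ is the empirical distribution of the entries of $Z$, then $S_{\rm AD}/D=\mathcal A(\nu_Z)$. The Mills ratio bound $(\ln\Phi)'(z)\le1+|z|$ gives
$$|\mathcal A(\nu)-\mathcal A(\nu')|\le2\big(1+\|g_\nu\|_2+\|g_{\nu'}\|_2\big)\,W_2(\nu,\nu'). \tag{6}$$

Let $Y=\mathbf 1_{B^c}G$ and $\nu_f=f\delta_0+(1-f)\mathcal N(0,1)$. We have $\mathbb EW_2(\nu_Z,\nu_Y)^2\le\varepsilon_D/D\to0$. Let $c_n$ be the expected squared $W_2$ distance between $\mathcal N(0,1)$ and the empirical distribution of $n$ samples from it. Since $c_n\to0$, conditioning on $B$ gives
$$\mathbb EW_2(\nu_Y,\nu_f)^2\le\max_{1\le n\le D}\frac nD\,c_n\to0 .$$
Thus $W_2(\nu_Z,\nu_f)\to0$ in probability. This proves the claim about $|Z|^2$, and (6) reduces the other claim to computing $\mathcal A(\nu_f)$.

By symmetry, $\mathcal A(\nu_f)=-1-4\int_0^1u\ln U(u)\,du$, where $U=\Phi\circ g_{\nu_f}$. The function $U$ equals $u/(1-f)$, $1/2$ and $(u-f)/(1-f)$ on the three intervals separated by $(1-f)/2$ and $(1+f)/2$. Therefore
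$$\int_0^1u\ln U\,du=-\frac{(1-f)^2}4-\frac{f\ln2}2+\frac{f(1-f)(\ln2-1)}2,$$
which gives $\mathcal A(\nu_f)=(2\ln2-1)f^2$.

*Part (b).* Condition on $B$. Let $\chi_k$ be the characters of the grid, and put $c(k)=D^{-1}\sum_{j\notin B}\chi_k(j)$. Each $(\mathcal FY)_k$ is a centred complex Gaussian, with
$$\mathbb E|(\mathcal FY)_k|^4=2(1-f)^2+|c(2k)|^2 .$$
Parseval's identity gives $\sum_k|c(k)|^2\le1$, and the map $k\mapsto2k$ is at most eight-to-one. Hence $\mathbb E\|\mathcal FY\|_4^4=2(1-f)^2D+O(1)$.

The map $G\mapsto\|\mathcal FY\|_4$ is $1$-Lipschitz. By Gaussian concentration, it differs from its mean by $O(1)$ in $L^4$. Also $\|\mathcal F(Z-Y)\|_4\le|Z-Y|=o_P(D^{1/4})$. It follows that
$$\|\mathcal FZ\|_4=\big(2(1-f)^2D\big)^{1/4}+o_P(D^{1/4}).$$
Together with $|Z|^2=(1-f)D+o_P(D)$, this gives $S_{\rm CV}^2\to1$.

*Part (c).* Put $\tau_D=(2\ln2-1)f_0^2D/2$. By (a), $F_{\rm AD}(\tau_D)\to1-q>1-\alpha/2$, and $S_{\rm AD}>\tau_D$ with probability tending to one given $f\ge f_0$. On that event, $T\ge1-\alpha/2$ for large $D$. Both quantile-transformed statistics are uniform on ID data, so a union bound gives $F_T(1-\alpha/2)\ge1-\alpha$. The image is therefore flagged. ∎

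## D Proof of Proposition 4.4

In one dimension, the encoder is increasing and maps $P_\sigma$ to $\mathcal N(0,1)$. It therefore equals $\Phi^{-1}$ composed with the CDF of $P_\sigma$. Both parts use this formula.

*Part (a).* Let the pixels be independent. Each of the first $n$ equals $1$ with probability $1/2$ and is otherwise uniform on $[0,1]$. The others are uniform. The flow acts on each coordinate separately. For the first $n$ coordinates, the smoothed CDF at $1$ tends to $3/4$. Hence
$$\mathbb E|\mathbf 1_BZ^P_\sigma(X)|^2\to\frac n2\,\Phi^{-1}(3/4)^2\ge0.32\,n\ln2 .$$

*Part (b).* Put $n=D-1$ and $h=\sqrt{n/8}$. Let $P$ be the equal mixture of the uniform distribution on $\{\pm1\}^n\times\{0\}$ and the point mass at $(0,\dots,0,h)$. By symmetry, it suffices to consider $x=(1,\dots,1,0)$, whose trajectory has the form $(a_\lambda,\dots,a_\lambda,b_\lambda)$.

Let $\omega_\lambda$ be the posterior probability of the extra point. Then (1) reads
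$$a'=(1-\omega)\tanh(\lambda a),\qquad b'=\omega h,$$
where
$$\ln\frac{\omega}{1-\omega}=\lambda bh-\frac{\lambda^2h^2}2+n\Big(\frac{\lambda^2}2-\ln\cosh(\lambda a)\Big). \tag{7}$$
Since $b_{1/\sigma}=0$, we have $|b_0|=h\Omega$ with $\Omega=\int_0^{1/\sigma}\omega\,d\lambda$. It suffices to show that $\Omega>1/10$. Suppose otherwise.

Let $\bar a$ solve $\bar a'=\tanh(\lambda\bar a)$ with $\bar a_{1/\sigma}=1/\sigma$. This is the flow of the uniform distribution on $\{\pm1\}$, so
$$0<\bar a_0=\Phi^{-1}\big(\tfrac14+\tfrac12\Phi(2/\sigma)\big)<0.675 .$$
Since $\bar a'\le\lambda\bar a$, we get $\bar a_\lambda\le0.675\,e^{1/8}<0.765$ for $\lambda\le1/2$. Monotonicity of $\tanh$ gives $-\frac d{d\lambda}|a-\bar a|\le\omega$ almost everywhere, and hence $|a-\bar a|\le1/10$. Thus $a_\lambda^2<3/4$ for $\lambda\le1/2$. We also have $|b|\le h/10$.

For $\lambda\in[1/4,1/2]$, the inequality $\ln\cosh v\le v^2/2$ now bounds the right side of (7) from below by
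$$\lambda^2\big(-0.4h^2-0.5h^2+n/8\big)\ge0 .$$
So $\omega\ge1/2$ on this interval, which lies in $[0,1/\sigma]$ because $\sigma\le2$. This gives $\Omega\ge1/8$, a contradiction. ∎
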